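# Risk bounds for replacing a joint kernel by least squares with an operator-valued kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction problem with $N$ possible outputs, separable with margin $\gamma$ by a joint kernel on input-output pairs, can be learned from $O(\gamma^{-2})$ examples. We prove that regularized least squares, with the best operator-valued kernel and the best output code, needs $N^{\gamma^{-\Theta(1)}}$ examples in the worst case. At a fixed margin its cost is therefore exponential in the length of the output. The lower bound holds for noiseless outputs and a known input distribution, and the upper bound comes from an explicit kernel. We also show that, whatever the loss, passing to an operator-valued kernel can shrink a constant margin by a power of $N$.

## 1 Introduction

This paper compares the two main ways of using kernels to predict structured outputs. In [3, 9] prior knowledge is expressed by a joint kernel on input-output pairs, and a large-margin method is applied. In [29] the outputs are embedded in a Hilbert space, a regression problem is solved, and the estimate is decoded. Operator-valued kernels [16, 22] make the second approach very flexible, and De Vito and Caponnetto [13, 6] proved risk bounds for regularized least squares (RLS) with such kernels. The motivation given in [13] is that certain joint kernels can be turned into operator-valued ones. We ask whether this can be done for every joint kernel, and at what statistical cost.

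Several results suggest that the cost is small. Some common joint kernels are recovered from operator-valued ones in [20], RLS followed by decoding is consistent and can have fast rates [8, 5], and one-versus-all schemes are competitive in practice [26].

The known negative results do not settle the question. The masking effect [19] and the comparisons in [12] concern fixed features. The analysis in [25] concerns calibration constants, and [4] concerns classes that have no large-margin representation at all. Closest to our question is [10], which proves a bound exponential in a power of $1/\gamma$ for non-adaptive statistical queries with two labels. That bound relies on limited precision, and it fails when the input distribution is known [11].

Let $\ell^*(N,\gamma)$ be the worst-case number of examples needed by RLS, when its kernel, code and decoder are optimally adapted to a joint kernel with $N$ outputs and margin $\gamma$. We prove that there is a numerical constant $C$ such that, for $\gamma\le1/C$ and $N\ge\gamma^{-C}$,

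$$N^{1/(C\sqrt\gamma\,\log(1/\gamma))}\ \le\ \ell^*(N,\gamma)\ \le\ N^{C/\gamma^2}.\tag{1}$$

Thus, for any prescribed power of $N$, there is a fixed margin at which RLS needs more examples than that power. The joint-kernel perceptron needs only a constant number. To our knowledge, no lower bound growing with $N$ at a fixed margin was known to hold for all kernels. The exact power of $1/\gamma$ in the exponent, between $1/2$ and $2$, remains open.

Section 2 describes the problem and the algorithm. Section 3 states the assumptions, constructs the hard problems and proves the probabilistic inequalities we need. Section 4 proves both sides of (1). Section 5 shows that operator-valued kernels also lose margin, independently of the loss.

## 2 Learning from examples

Let $X$ be a finite or countable input space and $\mathcal Y$ a set of at most $N$ labels. A *joint kernel* is a function $\langle\Phi(x,y),\Phi(x',y')\rangle$, where $\Phi$ maps $X\times\mathcal Y$ into the unit ball of a separable Hilbert space. A distribution $\rho$ on $X\times\mathcal Y$ is *$\gamma$-separable* if there is $w$ with $\|w\|\le1$ such that, for $\rho$-almost all $(x,y)$,

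$$\langle w,\Phi(x,y)-\Phi(x,y')\rangle\ge\gamma\qquad\forall y'\ne y.\tag{2}$$

The *risk* of a predictor $h:X\to\mathcal Y$ is $R[h]=\rho\{h(x)\ne y\}$. A training set $\mathbf z=((x_1,y_1),\dots,(x_\ell,y_\ell))$ consists of $\ell\ge1$ independent draws from $\rho$.

Under (2) the perceptron makes at most $4/\gamma^2$ mistakes [9]. An iterate chosen at random from one pass therefore has expected risk at most $4/(\gamma^2\ell)$, for every $N$.

The least-squares approach starts from a Hilbert space $Y$, a *code* $\psi:\mathcal Y\to Y$, and a Hilbert space $\mathcal H$ of functions $f:X\to Y$ with operator-valued kernel $K$. We write $K_x:Y\to\mathcal H$ for the adjoint of evaluation at $x$, so that $f(x)=K_x^*f$ and $K(x,x')=K_x^*K_{x'}$. For $\lambda>0$ the estimator $f_{\mathbf z}^\lambda$ minimizes

$$\frac1\ell\sum_{i=1}^\ell\|f(x_i)-\psi(y_i)\|_Y^2+\lambda\|f\|_{\mathcal H}^2,$$

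that is,

$$\Big(\lambda\ell+\sum_iK_{x_i}K_{x_i}^*\Big)f_{\mathbf z}^\lambda=\sum_iK_{x_i}\psi(y_i).\tag{3}$$

The prediction is made by a *decoder*

$$h_{\mathbf z}(x)=\operatorname*{argmax}_{y\in\mathcal Y}\ \big\{\langle f_{\mathbf z}^\lambda(x),\chi(y)\rangle_Y+b(y)\big\},\tag{4}$$

where $\chi:\mathcal Y\to Y$ and $b:\mathcal Y\to\mathbb R$ are arbitrary, and ties are broken by a fixed order. This includes the nearest-codeword rule of [29] and the loss-based decoders of [8].

We define $\ell^*(N,\gamma)$ as the least $\ell$ with the following property: for every joint kernel with at most $N$ labels, one can choose $Y,\psi,K,\lambda,\chi,b$ so that $\mathbb E\,R[h_{\mathbf z}]\le1/10$ for all $\gamma$-separable $\rho$.

## 3 Notations and preliminary results

The letter $C$ denotes numerical constants, whose value may change from line to line. The lower bound uses only one property of the algorithm.

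**Hypothesis 1** *For all inputs $x_1,\dots,x_\ell,x$ and all labels $y\ne y'$, there are functions $L_1,\dots,L_\ell:\mathcal Y\to\mathbb R$ such that, for all $y_1,\dots,y_\ell$,*

$$h_{\mathbf z}(x)=y\ \Rightarrow\ \sum_iL_i(y_i)>0,\qquad h_{\mathbf z}(x)=y'\ \Rightarrow\ \sum_iL_i(y_i)<0.$$

No bound is imposed on the size or precision of the $L_i$.

**Proposition 1** *The algorithm (3), (4) satisfies Hypothesis 1, even if $Y,\psi,K,\lambda,\chi,b$ depend arbitrarily on $x_1,\dots,x_\ell,x$.*

PROOF. By (3), the difference between the scores of $y$ and $y'$ in (4) has the form $\sum_iL_i(y_i)$, with the constant absorbed into $L_1$. Suppose that ties favor $y$ over $y'$. The difference is nonnegative when $y$ is predicted and negative when $y'$ is predicted. It takes finitely many values, so adding a small positive constant makes both inequalities strict. The other case is symmetric. ∎

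The same proof applies to every estimator that is affine in the codewords, such as spectral filtering, early stopping or local averaging.

We now construct the hard problems. Three players hold secret vectors. Given an input, each player computes an inner product, which determines a *type*. The label reveals only the player whose type has the highest rank, together with that player's inner product. The ranking depends on two hidden signs $u,v$. The frequency with which each type wins is essentially additive in $u$ and $v$, but the outcome of one particular contest is the product $uv$. A single label does not reveal which type was defeated, so the algorithm will face the exclusive-or obstruction of [23].

To keep the margin fixed as $N$ grows, we compute the inner products in number fields. Related uses of global fields appear in coding theory [18] and in protocols that verify inner products [28]. Closest is the use in [1] of fields of bounded root discriminant to obtain matrices of constant communication cost.

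We need the following consequence of the Golod–Shafarevich theorem [17, 27]: *there is a positive integer $\delta_0$ such that, for every power of two $d$, some totally real field of degree $d$ has discriminant dividing $\delta_0^d$.* For $d=1$ take $\mathbb Q$. For $d\ge2$ take the intermediate fields of an infinite Hilbert $2$-class field tower of a real quadratic field.

**Hypothesis 2** *The number $q$ is a prime larger than a suitable numerical constant, $p\ge20q$ is an integer, $d$ is a power of two and, with $n=pd$,*

$$\ell\le q^{n/(10q)}.$$

Let $\mathcal O$ be the ring of integers of the chosen field of degree $d$, and let $\sigma$ range over its $d$ real embeddings. A nonzero $m\in\mathcal O$ satisfies $\prod_\sigma|\sigma(m)|\ge1$, and hence

$$\frac1d\sum_\sigma\sigma(m)^2\ge1.\tag{5}$$

Define

$$B=\{m\in\mathcal O:\ \max_\sigma|\sigma(m)|<q/2\},\qquad U=B^p,\qquad V=\{m\in\mathcal O:\ \max_\sigma|\sigma(m)|\le pq^2/4\}.$$

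The inner product $x\cdot s$ of $x,s\in U$ belongs to $V$. Moreover,

$$|U|\ge q^{0.9n},\qquad |V|\le(pq^2)^d\le q^{0.2n}.\tag{6}$$

Indeed, $\mathcal O$ is a lattice in $\mathbb R^d$ of covolume at most $\delta_0^{d/2}$. Some translate of $[0,q/2)^d$ thus contains at least $(q/(2\sqrt{\delta_0}))^d\ge q^{0.9d}$ lattice points, and their differences from any one of them lie in $B$. The bound on $|V|$ holds because, by (5), lattice points are $1$-separated in the maximum norm.

The *type* of $m\in\mathcal O$ is

$$t(m)=\operatorname{Tr}(m)\bmod q\ \in\ \mathbb F_q=\{0,\dots,q-1\}.$$

Since $q$ does not divide the discriminant, $t(x\cdot s)$ is a nondegenerate bilinear form on $(\mathcal O/q\mathcal O)^p\cong\mathbb F_q^n$. By (5), distinct elements of $U$ remain distinct modulo $q$.

For signs $u,v$, we assign a rank $\pi_{uv}(k,t)$ to each player $k\in\{1,2,3\}$ and type $t$. On $G=\{0,1,2,3\}\subset\mathbb F_q$ the first two players have the following ranks.

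| $(u,v)$ | player 1, types $0,1,2,3$ | player 2, types $0,1,2,3$ |
|---|---|---|
| $(+,+)$ | $3,1,1,5$ | $2,4,4,6$ |
| $(-,-)$ | $5,3,3,1$ | $4,6,6,2$ |
| $(+,-)$ | $1,3,3,5$ | $2,6,6,4$ |
| $(-,+)$ | $5,1,1,3$ | $6,4,4,2$ |

Outside $G$, player 1 has rank $-1$ and player 2 has rank $0$. Player 3 has rank $-2$ if $t<q/2$ and rank $7$ otherwise. Different players never tie.

Let $M_{uv}(\alpha,\beta)$ be the indicator of $\pi_{uv}(1,\alpha)>\pi_{uv}(2,\beta)$. It equals $1$ on $G\times G^c$ and $0$ on $G^c\times\mathbb F_q$. From the table,

$$M_{uv}(0,0)=1\iff uv=1.\tag{7}$$

The matrix $D=M_{++}+M_{--}-M_{+-}-M_{-+}$ vanishes outside $G\times G$, and on $G\times G$ it equals

$$\begin{pmatrix}2&-1&-1&0\\-1&0&0&1\\-1&0&0&1\\0&1&1&-2\end{pmatrix}.\tag{8}$$

All its row and column sums are zero.

A *block* has input $(x^1,x^2,x^3,j)\in U^3\times\{1,\dots,q\}$ and parameter $(s^1,s^2,s^3,\mathbf u,\mathbf v)\in U^3\times\{\pm1\}^q\times\{\pm1\}^q$. Its label is

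$$(k,\ x^k\cdot s^k)\in\{1,2,3\}\times V,\qquad\text{where $k$ maximizes }\ \pi_{u_jv_j}\big(k,t(x^k\cdot s^k)\big).$$

The full problem consists of $r=q^3$ blocks. Its input, its parameter $\theta$ and its label are the corresponding $r$-tuples. We denote by $\rho_\theta$ the law of a uniformly distributed input together with its label.

**Proposition 2** *There is a joint kernel for which every $\rho_\theta$ is separable with margin $1/(6p^2q^7)$. In particular, the margin does not depend on $d$.*

PROOF. In one block, give the candidate label $(k,m)$ the score

$$\pi_{u_jv_j}(k,t(m))-\frac{10}d\sum_\sigma\sigma(m-x^k\cdot s^k)^2.\tag{9}$$

The correct label has score at least $0$. By (5), a candidate with $m\ne x^k\cdot s^k$ has score at most $-3$. The two remaining candidates have integer scores smaller than that of the correct label. So the correct label wins by at least $1$.

We write (9) as the inner product of a parameter vector and a feature vector. For the first term, the parameter vector is the indicator of $\{(j,u_j,v_j):j\le q\}$, of squared norm $q$. The feature vector lists the four values $\pi_{uv}(k,t(m))$ in position $j$, and has squared norm at most $196$.

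For the second term, put

$$\hat s^k_\sigma=\Big(\sigma(s^k),\ \tfrac{q\sqrt p}2\Big),\qquad \hat x_\sigma=\Big(\sigma(x^k),\ -\tfrac{2\sigma(m)}{q\sqrt p}\Big).$$

These vectors of $\mathbb R^{p+1}$ have squared norm at most $pq^2/2$, and their inner product is $\sigma(x^k\cdot s^k-m)$. The parameter vector lists $d^{-1/2}\,\hat s^k_\sigma\otimes\hat s^k_\sigma$ for all $k$ and $\sigma$. The feature vector lists $-10\,d^{-1/2}\,\hat x_\sigma\otimes\hat x_\sigma$ in the positions of player $k$, and is zero elsewhere.

In one block the parameter vector thus has norm at most $pq^2$, and the feature vector has norm at most $6pq^2$. Concatenating the $r$ blocks adds their scores. Normalizing gives the margin $1/(6rp^2q^4)$. ∎

The next lemma shows that the types at the training inputs look independent, even when the inner product at the test input is known. It combines the inner-product estimate of [7] with the correction argument of [2].

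**Lemma 3** *Assume Hypothesis 2, and let $s,x,x_1,\dots,x_\ell$ be independent and uniform on $U$. Condition on $x,x_1,\dots,x_\ell$ and $x\cdot s$. Except with probability $q^{-3q}$, the conditional law of $(t(x_i\cdot s))_{i\le\ell}$ is at most twice a law with $q$-wise independent uniform coordinates.*

*Moreover, without conditioning, each value of $t(x\cdot s)$ has probability within $q^{-3q}$ of $1/q$.*

PROOF. Fix $x$, and let $U_m=\{s\in U:x\cdot s=m\}$. For nonempty $U_m$ and $g\in(\mathcal O/q\mathcal O)^p$, let $\widehat U_m(g)$ be the average of $e^{2\pi \mathrm i\,t(g\cdot s)/q}$ over $U_m$. Parseval's identity gives $\sum_g|\widehat U_m(g)|^2=q^n/|U_m|$.

The Fourier coefficient of the conditional law at $\xi\in\mathbb F_q^\ell$ is $\widehat U_{x\cdot s}(\sum_i\xi_ix_i)$. If $\xi\ne0$, the vector $\sum_i\xi_ix_i$ is independent of $(x,s)$ and takes each value with probability at most $1/|U|$. By (6), the coefficient has mean square at most

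$$\sum_{m:\,U_m\neq\emptyset}\frac{|U_m|}{|U|}\cdot\frac{q^n}{|U_m|\,|U|}\le\frac{|V|q^n}{|U|^2}\le q^{-0.6n}.$$

Let $\varepsilon$ be the sum of the moduli of the coefficients whose index $\xi$ has between $1$ and $q$ nonzero entries. Then

$$\mathbb E\,\varepsilon\le(q\ell)^q\,q^{-0.3n}\le q^{-0.15n}\le q^{-3q}.$$

So $\varepsilon\le1$ except with probability $q^{-3q}$. In that case let $f$ be the conditional density with respect to the uniform law, and $f_0$ the part of its Fourier expansion over these $\xi$. The function $f_0$ is real, has mean zero and satisfies $|f_0|\le1$. Hence $(f+1-f_0)/2$ is a density that dominates $f/2$. Its coefficients at these $\xi$ vanish, so its coordinates are $q$-wise independent and uniform.

The same computation with $U$ in place of $U_m$ bounds the nontrivial Fourier coefficients of $t(x\cdot s)$ by $q^{n/2}/|U|\le q^{-0.4n}$. This proves the last claim. ∎

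For $c\in\mathbb R^\ell$ and $\tau>0$ we set

$$\Lambda(c,\tau)=\sum_i\min(c_i^2/\tau^2,1).$$

This is continuous and nonincreasing in $\tau$. It tends to the number of nonzero entries of $c$ as $\tau\to0$, and to $0$ as $\tau\to\infty$. The following is a version of Esseen's inequality [15] under bounded independence (compare [14]).

**Lemma 4** *Let $H\ge1$. Let $\kappa_1,\dots,\kappa_\ell\in\{0,1\}$ have common mean $\mu\in[1/3,2/3]$, and assume that any subfamily of size at most $3H+2$ is independent. If $\Lambda(c,\tau)\ge H$, then*

$$\mathbf P\Big[\big|\textstyle\sum_i\kappa_ic_i\big|\le4\tau\Big]\le C/\sqrt H.$$

PROOF. Increasing $\tau$ and rescaling, we may assume that $\tau=1$ and $\Lambda(c,1)=H$. Let $\varphi$ be the characteristic function of $\sum_i\kappa_ic_i$, and $\varphi_0$ the same function for fully independent $\kappa_i$.

At most $H$ indices have $|c_i|>1$. Let $W=\sum_{|c_i|\le1}(\kappa_i-\mu)c_i$ and $m=\lceil H\rceil$. For $|t|\le1$, replace the factor $e^{\mathrm itW}$ in $\varphi(t)$ and $\varphi_0(t)$ by its Taylor polynomial of degree $2m-1$. Each resulting term involves at most $3H+2$ variables, so the two approximations coincide. The moment $\mathbb EW^{2m}$ is also the same in both cases. Computing it for independent variables and using Hoeffding's lemma, each remainder is at most

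$$\frac{\mathbb EW^{2m}}{(2m)!}\le4^{-m}\,\mathbb E\cosh(2W)\le4^{-H}e^{H/2}\le2^{-H}.$$

Thus $|\varphi|\le|\varphi_0|+2^{1-H}$ on $[-1,1]$.

The weights $\omega_i=\min(c_i^2,1)/H$ sum to one. By convexity,

$$|\varphi_0(t)|\le\exp\Big(-\tfrac49\sum_i\sin^2\tfrac{tc_i}2\Big)\le\sum_{c_i\ne0}\omega_i\exp\Big(-\tfrac4{9\omega_i}\sin^2\tfrac{tc_i}2\Big).$$

Each exponential on the right has integral at most $C/\sqrt H$ over $[-1,1]$. For $|c_i|\le1$ this follows from $|\sin u|\ge2|u|/\pi$ on $[-\pi/2,\pi/2]$. For $|c_i|>1$ it follows from the same bound and periodicity.

Finally, the function $\int_{-1}^1(1-|t|)e^{\mathrm itu}dt=(2\sin(u/2)/u)^2$ is nonnegative and exceeds $1/5$ for $|u|\le4$. The probability in the statement is therefore at most $5\int_{-1}^1|\varphi|\le C/\sqrt H$. ∎

The next inequality is the core of the lower bound. It allows the weights of each player to depend arbitrarily on all the types of that player.

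**Proposition 5** *Let $M_i:\mathbb F_q^2\to\{0,1\}$ equal $1$ on $G\times G^c$ and $0$ on $G^c\times G$, and let $D_i\in\{0,D,-D\}$, for $i\le\ell$. Let $(\alpha,a)$, $(\beta,b)$ and $(\kappa,Z)$ be three independent random elements, with $a,b\in\mathbb R^\ell$ and $Z\in\mathbb R$. Assume that each of $\alpha,\beta\in\mathbb F_q^\ell$ has pairwise independent uniform coordinates, and that $\kappa\in\{0,1\}^\ell$ has $q$-wise independent coordinates with a common mean in $[1/3,2/3]$.*

*Put $c_i=a_i$ if $M_i(\alpha_i,\beta_i)=1$ and $c_i=b_i$ otherwise, and define*

$$S=Z+\sum_i\kappa_ic_i,\qquad\Delta=\sum_i\kappa_iD_i(\alpha_i,\beta_i)(a_i-b_i).$$

*Then $\mathbf P[\,|S|<|\Delta|\,]\le Cq^{-1/6}$.*

PROOF. Take an independent copy of $(\alpha,a,\beta,b)$, keep the same $(\kappa,Z)$, and call the resulting quantities $c',S',\Delta'$. By the Cauchy–Schwarz inequality and symmetry,

$$\mathbf P[|S|<|\Delta|]^2\le\mathbf P[|S|<|\Delta|,\ |S'|<|\Delta'|]\le2\,\mathbf P[|S-S'|<2|\Delta|].$$

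Here $S-S'=\sum_i\kappa_i(c_i-c_i')$. Condition on the copy and subtract $c'$ from both $a$ and $b$. This preserves $\Delta$ and all the assumptions. It is therefore enough to prove

$$\mathbf P\Big[\big|\textstyle\sum_i\kappa_ic_i\big|<2|\Delta|\Big]\le Cq^{-1/3}.\tag{10}$$

Let $H=q^{2/3}$, $\tilde a_i=a_i\mathbf 1[\alpha_i\in G]$ and $\Delta_a=\sum_i\kappa_iD_i(\alpha_i,\beta_i)\tilde a_i$. If $\tilde a$ has at most $H$ nonzero entries, put $\tau_a=0$. Otherwise let $\tau_a>0$ be the largest solution of $\Lambda(\tilde a,\tau_a)=H$. In both cases at most $H$ indices have $|\tilde a_i|>\tau_a$, and the other entries have sum of squares at most $H\tau_a^2$.

Condition on $(\alpha,a,\kappa)$. Except with probability $4H/q$, none of the large entries has $\beta_i\in G$, and then they do not contribute to $\Delta_a$. The rows of (8) sum to zero, so the other terms are centered and uncorrelated. Their total variance is at most $16H\tau_a^2/q$. Hence

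$$\mathbf P[|\Delta_a|>\tau_a]\le20H/q.$$

Furthermore, $c_i=a_i$ whenever $\alpha_i\in G$ and $\beta_i\notin G$. If $\tau_a>0$, this gives

$$\Lambda(c,\tau_a)\ge H-\sum_{i:\,\beta_i\in G}\min(\tilde a_i^2/\tau_a^2,1).$$

The last sum has conditional mean $4H/q$. So $\Lambda(c,\tau_a)\ge H/2$ except with probability $8/q$.

Define $\Delta_b$ and $\tau_b$ in the same way. The same bounds hold, because the columns of (8) also sum to zero. We have $\Delta=\Delta_a-\Delta_b$. Let $\tau=\max(\tau_a,\tau_b)$. Outside an event of probability $56H/q$, the event in (10) implies

$$\tau>0,\qquad\Lambda(c,\tau)\ge H/2,\qquad\big|\textstyle\sum_i\kappa_ic_i\big|\le4\tau.$$

The pair $(c,\tau)$ is independent of $\kappa$. By Lemma 4, the left side of (10) is at most $56H/q+C/\sqrt H\le Cq^{-1/3}$. ∎

Our last tool finds large rectangles in sets of sign vectors. We call $(\mathbf u,\mathbf u')$ an *opposite pair* if $\mathbf u$ is uniform on $\{\pm1\}^q$ and $\mathbf u'$ is obtained by flipping each coordinate independently with probability $0.95$.

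**Lemma 6** *Let $\Omega\subset\{\pm1\}^q\times\{\pm1\}^q$ have density $\mu$, and let $(\mathbf u,\mathbf u')$ and $(\mathbf v,\mathbf v')$ be independent opposite pairs. Then $\{\mathbf u,\mathbf u'\}\times\{\mathbf v,\mathbf v'\}\subset\Omega$ with probability at least $\mu^{400}$.*

PROOF. Borell's reverse hypercontractive inequality [24, Corollary 3.3] gives $\mathbb E[f(\mathbf u)g(\tilde{\mathbf u})]\ge\|f\|_{0.1}\|g\|_{0.1}$ for $f,g\ge0$ and a $0.9$-correlated pair $(\mathbf u,\tilde{\mathbf u})$. Taking $\tilde{\mathbf u}=-\mathbf u'$, an opposite pair lies in a set of density $\delta$ with probability at least $\delta^{20}$. Apply this to $(\mathbf v,\mathbf v')$ and then to $(\mathbf u,\mathbf u')$, using Jensen's inequality each time. The probability in the statement is at least

$$\mathbf P[(\mathbf u,\mathbf v)\in\Omega,\ (\mathbf u',\mathbf v)\in\Omega]^{20}\ge\mu^{400}.\qquad∎$$

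## 4 Risk bounds

Our main result is the lower bound.

**Theorem 7** *For every $0<\eta<1$ there is $Q\le(C/\eta)^C$ with the following property. Let $0<\gamma\le1/Q$ and $N\ge\gamma^{-Q}$. There are a finite input space, a joint kernel with at most $N$ labels, and a finite family of $\gamma$-separable distributions $\rho_\theta$, all with uniform input marginal, such that every algorithm satisfying Hypothesis 1 has*

$$\mathbf P\big[R[h_{\mathbf z}]\ge1/5\big]\ge1-\eta\tag{11}$$

*whenever*

$$\ell\le N^{1/(Q\sqrt\gamma\,\log(1/\gamma))}.\tag{12}$$

*The probability is over a uniformly distributed $\theta$ and a training set drawn from $\rho_\theta$.*

PROOF. The argument has five steps.

*Step 1: choice of the parameters.* By Bertrand's postulate, choose a prime $q$ within a factor two of $(C_0/\eta)^{2400}$, where $C_0$ is a large numerical constant. Put

$$Q=q^{10},\qquad p=\lfloor(6q^7\gamma)^{-1/2}\rfloor\ge20q.$$

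Let $d$ be the largest power of two not exceeding $\log N/(q^3\log(1/\gamma))$. We use the distributions $\rho_\theta$ of Section 3, which are $\gamma$-separable by Proposition 2. By (6), the number of labels is

$$(3|V|)^r\le(3pq^2)^{dq^3}\le\gamma^{-dq^3}\le N.$$

Moreover,

$$\frac{pd}{10q}\ge\frac{\log N}{100\,q^{7.5}\sqrt\gamma\,\log(1/\gamma)},$$

so (12) implies Hypothesis 2.

*Step 2: decomposition of the risk.* Call a block of the test input *critical* if players 1 and 2 both have type $0$ and player 3 has type less than $q/2$. When $\theta$ and the test input are uniform, Lemma 3 shows that each block is critical with probability at least $1/(3q^2)$. Different blocks are independent.

Let $F_\nu$ be the event that block $\nu$ is the first critical block, and let $\phi_\nu$ be its probability given $\theta$. Neither depends on the sign vectors in $\theta$. We have

$$\sum_\nu\phi_\nu\le1,\qquad\mathbb E\Big[1-\sum_\nu\phi_\nu\Big]\le\Big(1-\frac1{3q^2}\Big)^{q^3}\le e^{-q/3}.\tag{13}$$

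Fix the training inputs and all of $\theta$ except the sign vectors $(\mathbf u,\mathbf v)$ of block $\nu$. Each choice of $(\mathbf u,\mathbf v)$ determines the target and the training labels. Let $R_\nu(\mathbf u,\mathbf v)$ be the probability, over the test input, that $F_\nu$ occurs and the prediction is wrong. Define

$$\Omega_\nu=\{(\mathbf u,\mathbf v):\ R_\nu(\mathbf u,\mathbf v)<0.21\,\phi_\nu\},$$

and let $\mu_\nu$ be the density of this set. We shall show that these densities are small on average.

*Step 3: four targets are rarely all predicted correctly.* Fix $\nu$, and draw independent opposite pairs $(\mathbf u,\mathbf u')$ and $(\mathbf v,\mathbf v')$. Consider the four targets with signs $(\mathbf u,\mathbf v)$, $(\mathbf u',\mathbf v')$, $(\mathbf u',\mathbf v)$ and $(\mathbf u,\mathbf v')$ in block $\nu$. They share the rest of $\theta$, the training inputs and the test input, all drawn uniformly. Let

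$$I=\{j:\ u_j\ne u_j'\ \text{ and }\ v_j\ne v_j'\}.$$

Write $(x^1,x^2,x^3,j)$ and $(x_i^1,x_i^2,x_i^3,j_i)$ for block $\nu$ of the test and training inputs, and $s^1,s^2,s^3$ for the secret vectors of this block. Let $E_\nu$ be the event that $F_\nu$ occurs, $j\in I$, and the prediction is correct for all four targets. We claim that

$$\mathbf P[E_\nu]\le Cq^{-1/6}\,\mathbf P[F_\nu]+3q^{-3q}.\tag{14}$$

Condition on all the inputs, the parameters of the other blocks, the vectors $\mathbf u,\mathbf u',\mathbf v,\mathbf v'$, and the three values $x^k\cdot s^k$. This determines whether $F_\nu$ occurs and whether $j\in I$. Assume that both hold. The vectors $s^1,s^2,s^3$ remain independent.

By (7), the first two targets have a common test label $y$, and the last two have a common test label $y'\ne y$. Both labels are fixed by the conditioning, and hence so are the functions $L_i$ of Hypothesis 1. The training labels are fixed outside block $\nu$, so we regard $L_i$ as a function of block $\nu$ only. Put

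$$\alpha_i=t(x_i^1\cdot s^1),\qquad\beta_i=t(x_i^2\cdot s^2),\qquad\kappa_i=\mathbf 1[t(x_i^3\cdot s^3)<q/2],$$

$$a_i=L_i(1,x_i^1\cdot s^1),\qquad b_i=L_i(2,x_i^2\cdot s^2),\qquad Z=\sum_i(1-\kappa_i)L_i(3,x_i^3\cdot s^3).$$

Let $S_1,\dots,S_4$ be the values of $\sum_iL_i(y_i)$ for the four targets. With $M_i=M_{u_{j_i}v_{j_i}}$, the sum $S_1$ is the variable $S$ of Proposition 5. Also $S_1+S_2-S_3-S_4=\Delta$, where $D_i=\pm D$ if $j_i\in I$ and $D_i=0$ otherwise. If all four predictions are correct, then $S_1,S_2>0>S_3,S_4$, and therefore $|S|<|\Delta|$.

The elements $(\alpha,a)$, $(\beta,b)$ and $(\kappa,Z)$ are functions of $s^1$, $s^2$ and $s^3$ respectively, so they are conditionally independent. Lemma 3 applies to all three players, except for a set of conditionings of probability at most $3q^{-3q}$.

When it applies, the law of each element is at most twice a law satisfying the assumptions of Proposition 5. Indeed, take the dominating law of the types given by Lemma 3, and set $a$, $b$ or $Z$ equal to zero on the added mass. The conditional probability of $|S|<|\Delta|$ is thus at most $8Cq^{-1/6}$. This proves (14).

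*Step 4: bound on the densities $\mu_\nu$.* Each index belongs to $I$ independently with probability $0.9025$. By Hoeffding's inequality, $|I|\ge0.88q$ except with probability $e^{-q/1000}$.

Suppose that $|I|\ge0.88q$ and that all four sign choices lie in $\Omega_\nu$. The test index $j$ is independent of $F_\nu$. So the probability of $E_\nu$ over the test input is at least

$$(0.88-4\cdot0.21)\,\phi_\nu=0.04\,\phi_\nu.$$

By Lemma 6,

$$0.04\ \mathbb E\big[\phi_\nu(\mu_\nu^{400}-e^{-q/1000})\big]\le\mathbf P[E_\nu].$$

Summing over the $q^3$ blocks and using (14), we get $\sum_\nu\mathbb E[\phi_\nu\mu_\nu^{400}]\le Cq^{-1/6}$. Since $\sum_\nu\phi_\nu\le1$, Hölder's inequality gives

$$\sum_\nu\mathbb E[\phi_\nu\mu_\nu]\le Cq^{-1/2400}.\tag{15}$$

*Step 5: conclusion.* Let $\epsilon_\nu$ be the indicator that the actual sign vectors of block $\nu$ lie in $\Omega_\nu$, so that $\mathbb E[\phi_\nu\epsilon_\nu]=\mathbb E[\phi_\nu\mu_\nu]$. The events $F_\nu$ are disjoint, and hence

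$$R[h_{\mathbf z}]\ge0.21\,(1-W),\qquad W=1-\sum_\nu\phi_\nu+\sum_\nu\phi_\nu\epsilon_\nu\ge0.$$

By (13) and (15), $\mathbb EW\le Cq^{-1/2400}$. A risk below $1/5$ requires $W>1/21$. By Markov's inequality this has probability at most $\eta$ when $C_0$ is large enough. ∎

The theorem also covers a limited amount of model selection.

**Corollary 8** *Take $\eta=1/(2J)$ in Theorem 7 and assume (12). For any $J$ algorithms satisfying Hypothesis 1, there is $\theta$ such that, with probability at least $1/2$, all of them have risk at least $1/5$.*

PROOF. Apply a union bound to (11) and average over $\theta$. ∎

Thus no rule for choosing among $J$ kernels, codes or values of $\lambda$ avoids the bound, even a rule that knows the true risks. The constant $Q$ grows polynomially with $J$. Some restriction on $J$ is necessary, since the list could otherwise contain, for each target, an algorithm that always outputs that target.

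We turn to the upper bound, which maps every joint kernel to an operator-valued one. Let $g(x,y)$ be the centered Gaussian process whose covariance is the joint kernel, and let $h_g(x)$ be the first maximizer of $g(x,\cdot)$. Take $Y=\mathbb R^{\mathcal Y}$ with its standard basis $(e_y)$, and define

$$K(x,x')=\mathbb E\big[e_{h_g(x)}\,e_{h_g(x')}^{\top}\big].\tag{16}$$

This kernel has no parameters. Since $\operatorname{Tr}K(x,x)=1$, it meets the Hilbert–Schmidt and trace conditions of [13]. The proof below combines the Gaussian perturbation used in margin bounds [21] with a leave-one-out argument as in [30].

**Theorem 9** *Use the kernel (16), with $\psi(y)=\chi(y)=e_y$, $b=0$ and $\lambda=1/\ell$. For every $\gamma$-separable $\rho$ and $0<\varepsilon<1$, we have $\mathbb E\,R[h_{\mathbf z}]\le\varepsilon$ whenever*

$$\ell\ge\frac{16}\varepsilon\Big(\frac{32N^2}\varepsilon\Big)^{4/\gamma^2}.$$

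PROOF. Write $\mathcal E[f]=\int\|f(x)-e_y\|^2d\rho$.

*Step 1: approximation.* Realize $g(x,y)$ as $\xi(\Phi(x,y))$, where $\xi$ is the isonormal Gaussian process on the feature space. For each square-integrable random variable $\zeta$, the function $f(x)=\mathbb E[\zeta\,e_{h_g(x)}]$ belongs to $\mathcal H$ and satisfies $\|f\|_{\mathcal H}^2\le\mathbb E\zeta^2$.

With $w$ as in (2) and $\beta>0$, choose $\zeta=\exp(\beta\xi(w)-\beta^2\|w\|^2/2)$. Then $\|f\|_{\mathcal H}^2\le e^{\beta^2}$. Multiplying the law by $\zeta$ shifts $g$ by $\beta\langle w,\Phi\rangle$. Hence $f(x)$ is the distribution of the maximizer of $g(x,\cdot)+\beta\langle w,\Phi(x,\cdot)\rangle$.

Differences of two values of $g$ have variance at most $4$. By (2), the wrong labels therefore have total mass at most $\delta=Ne^{-\beta^2\gamma^2/8}$. It follows that $\mathcal E[f]\le2\delta^2$.

*Step 2: estimation.* Draw $\ell+1$ examples, and let $f^+$ minimize the sum of their squared errors plus $\|\cdot\|_{\mathcal H}^2$. Let $f^i$ be the minimizer with example $i$ removed, which is distributed as $f_{\mathbf z}^\lambda$. Put $A_i=1+\sum_{j\ne i}K_{x_j}K_{x_j}^*$. Subtracting the normal equations gives

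$$e_{y_i}-f^i(x_i)=(1+K_{x_i}^*A_i^{-1}K_{x_i})\,(e_{y_i}-f^+(x_i)).$$

The operator in parentheses has norm at most $2$. Average the squared norms over $i$, and compare the objective of $f^+$ with that of $f$. This yields

$$\mathbb E\,\mathcal E[f_{\mathbf z}^\lambda]\le4\Big(\mathcal E[f]+\frac{\|f\|_{\mathcal H}^2}{\ell+1}\Big).$$

A wrong prediction has squared error at least $1/2$. Hence $\mathbb E\,R[h_{\mathbf z}]\le16\delta^2+8e^{\beta^2}/\ell$. Choose $\beta$ so that $\delta^2=\varepsilon/32$. Then $e^{\beta^2}=(32N^2/\varepsilon)^{4/\gamma^2}$, and the claim follows. ∎

Theorem 7 with $\eta=1/4$ gives a distribution with expected risk at least $3/20>1/10$. Together with Theorem 9 for $\varepsilon=1/10$, this proves (1).

## 5 Margin bound

One may try to keep the operator-valued kernel and change the loss. The natural question is then whether the margin can be preserved. We say that a family of distributions has *operator-valued margin* $\gamma'>0$ if there are a kernel with $\sup_x\|K(x,x)\|\le1$ and a code with $\max_y\|\psi(y)\|\le1$ such that each distribution in the family admits $f\in\mathcal H$, $\|f\|_{\mathcal H}\le1$, satisfying almost surely

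$$\langle f(x),\psi(y)-\psi(y')\rangle_Y\ge\gamma'\qquad\forall y'\ne y.\tag{17}$$

This is (2) for the special feature maps $\Phi(x,y)=K_x\psi(y)$. Conversely, a joint kernel with margin $\gamma$ gives operator-valued margin $\gamma/\sqrt N$: take $\psi(y)=e_y$ and $K(x,x')_{yy'}=\langle\Phi(x,y),\Phi(x',y')\rangle/N$. A polynomial loss cannot be avoided.

**Theorem 10** *For every $a<1/4$ there is $\gamma>0$ such that, for all large $N$, some family of distributions with $N$ labels is $\gamma$-separable by one joint kernel, but has no operator-valued margin larger than $N^{-a}$.*

PROOF. *Step 1: the distributions.* Fix a small $\vartheta>0$ and let $n=\lceil36\vartheta^{-2}\log N\rceil$. An input is a list $x=(x_y)_{y\in\mathcal Y}$ of $N$ vectors in $\{\pm1\}^n$, and $\Phi(x,y)=x_y/\sqrt n$.

For $w\in\{\pm1\}^n$, define a law $P_w$ as follows. The label $y$ is uniform, the vector $x_y$ has independent coordinates with mean vector $\vartheta w$, and the other vectors are independent and uniform. By Hoeffding's inequality, the event

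$$\langle w,x_y\rangle\ge2\vartheta n/3,\qquad\langle w,x_{y'}\rangle\le\vartheta n/3\quad\forall y'\ne y$$

fails with probability at most $Ne^{-\vartheta^2n/18}\le1/N$. Let $\rho_w$ be $P_w$ conditioned on this event. It is separable with margin $\gamma=\vartheta/3$.

*Step 2: averaging.* Suppose that $f_w$ satisfies (17) for $\rho_w$. Let $\psi_0$ be $\psi$ minus its average over the labels. Then $\|\psi_0(y)\|\le2$ and $\sum_y\|\psi_0(y)\|^2\le N$. For uniform $w$, averaging (17) over $y'$ gives

$$\Gamma:=\mathbb E_w\,\mathbb E_{P_w}\langle f_w(x),\psi_0(y)\rangle\ge(1-1/N)^2\gamma'-2/N.\tag{18}$$

Under this joint law, $x$ and $y$ are independent and uniform. Given them, $w$ has independent coordinates with mean vector $\vartheta x_y$. Expand $f_w=\sum_{S\subset\{1,\dots,n\}}\hat f_S\prod_{i\in S}w_i$, where $\sum_S\|\hat f_S\|_{\mathcal H}^2\le1$. Then

$$\Gamma=\mathbb E_x\frac1N\sum_y\langle g(x_y),K_x\psi_0(y)\rangle_{\mathcal H},\qquad g(\xi)=\sum_S\vartheta^{|S|}\hat f_S\prod_{i\in S}\xi_i.$$

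*Step 3: splitting by degree.* Let $k=\lceil\log N/(4\log(1/\vartheta))\rceil$. The term $S=\emptyset$ contributes nothing, because $\sum_y\psi_0(y)=0$. By the Cauchy–Schwarz inequality, the terms with $|S|>k$ contribute at most $\vartheta^k\le N^{-1/4}$.

Let $g_0$ be the sum of the remaining terms. Its values lie in a subspace of dimension $m\le(en/k)^k$, so the operator

$$A_x=\frac1N\sum_yg_0(x_y)\otimes\psi_0(y)$$

has rank at most $m$. Its summands are independent and centered, so $\mathbb E\|A_x\|_{\mathrm{HS}}^2\le1/N$. Since $\|K_x\|\le1$, the contribution of $g_0$ is

$$\mathbb E\operatorname{Tr}(A_x^*K_x)\le\sqrt m\ \mathbb E\|A_x\|_{\mathrm{HS}}\le\sqrt{m/N}.$$

Finally, $n/k\le C\vartheta^{-2}\log(1/\vartheta)$. Hence $m\le C_\vartheta N^{1/2+\varepsilon(\vartheta)}$, where $C_\vartheta$ depends only on $\vartheta$ and $\varepsilon(\vartheta)\to0$ as $\vartheta\to0$. Combining these bounds with (18), we get $\gamma'\le C'_\vartheta N^{-1/4+\varepsilon(\vartheta)/2}$. The theorem follows by taking $\vartheta$ small and then $N$ large. ∎
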